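# What a Master Can Promise: The Attainable Guarantees for Combining Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret guarantees are possible for a master that combines $M$ bandit algorithms over $T$ rounds. A guarantee may be any monotone function $\Phi$ of the regret curves that the base algorithms have on their own. The master does not know these curves. We show that one explicit two-point test decides whether $\Phi$ is attainable. The test is necessary even for fixed, noiseless losses. It is sufficient even against an adaptive adversary: a black-box master then has regret $\tilde O(M\Phi+\sqrt{MT})$, and the factor $M$ cannot be improved. For such guarantees, model selection is therefore no harder in adversarial environments than in stochastic ones, up to these factors.

The test recovers the known price of competing with the best base algorithm, and it identifies benchmarks for which no rate is lost. Without tuning, a master can match the *median* base regret at every rate from $\sqrt T$ upward, whereas no better order statistic can be matched. More generally, it can match the worst member of the best group in a given family exactly when every two groups intersect. In $K$-armed stochastic bandits, the additive $\sqrt T$ can also be removed exactly when every $K$ groups intersect.

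## 1 Introduction

We ask how the regret of a master algorithm can depend on the regrets of the bandit algorithms that it combines.

Suppose that a company has three recommendation algorithms, built on different modeling assumptions. It expects at most one of them to be unsuited to its users, but does not know which. Nor does it know whether the other two will have regret $\sqrt T$, $T^{2/3}$ or $T^{3/4}$. Can a master obtain their rate, whatever it turns out to be?

Agarwal, Luo, Neyshabur and Schapire (2017), building on Maillard and Munos (2011), formulated the ideal for such problems. The master's regret should be at most $\mathrm{poly}(M)$ times the regret of each base algorithm run alone. Their algorithm CORRAL meets this ideal when it is tuned to the right rate. When it is tuned for $\sqrt T$, its bound turns $T^{2/3}$ into $T^{3/4}$ and $T^{3/4}$ into $T^{5/6}$. They asked whether one master could preserve all the rates.

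Later work refined the adversarial master (Foster et al., 2020; Luo et al., 2022) and developed regret balancing for stochastic environments (Abbasi-Yadkori et al., 2020; Cutkosky et al., 2021). In the stochastic case, Dann et al. (2024) obtain regret of order $d^2\sqrt T$ when the best base algorithm has regret $d\sqrt t$ for an unknown $d$. Losses of this kind are unavoidable (Pacchiano et al., 2020; Marinov and Zimmert, 2021), and related costs of adaptation were found by Lattimore (2015), Locatelli and Carpentier (2018) and Hadiji (2019). These results measure the master against one base algorithm at a time. They do not settle the company's question, nor say which joint functions of the base regrets are attainable.

We answer the general question. Section 3 gives a test that compares the values of a proposed guarantee at two simple profiles of regret curves, and shows that the test is necessary. Section 4 shows that there is no other obstruction.

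**Theorem 1 (informal).** *A monotone function of the base algorithms' regret curves is attainable if and only if it passes the two-point test, up to a factor $\tilde O(M)$ and an additive $\tilde O(\sqrt{MT})$. The answer is the same for noiseless, i.i.d. and adversarial environments.*

Designing a master for a new guarantee thus reduces to checking an inequality. Section 5 gives several applications, one of which answers the company's question affirmatively.

**Theorem 2 (informal).** *A master with no knowledge of the rates can match the $k$-th smallest base regret, up to the same factors, if and only if $k>M/2$.*

Several ingredients have precedents. The lower bound abstracts the argument in the adaptation papers above, which hide a good decision behind costly exploration. Equalizing the empirical regret spent on each base algorithm is the idea of regret balancing. Paying for reduced exploration with negative regret appears in Bubeck and Slivkins (2012) and is central to CORRAL. Copies trained at dyadic rates were used by Jin et al. (2023). Intersecting families come from distributed computing (Garcia-Molina and Barbara, 1985), and combiners that need several good components from cryptography (Harnik et al., 2005). To our knowledge, the characterization and the thresholds in Sections 5.1 and 5.3 are new.

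## 2 Formal Setup

We use the protocol of Agarwal et al. (2017), with horizon $T\ge2$. In round $t$, the environment reveals side information $x_t$ and chooses a loss function $f_t:\Theta\times\mathcal X\to[0,1]$. The learner picks $\theta_t\in\Theta$ and observes $y_t=f_t(\theta_t,x_t)$. Our upper bound also permits further feedback, such as the trajectory of an episode. Throughout, we fix a comparator $\theta^*$, unknown to the master, and write
$$\mathrm{Reg}=\sum_{t=1}^T\big(f_t(\theta_t,x_t)-f_t(\theta^*,x_t)\big).$$

There are $M$ base algorithms $\mathcal B_1,\dots,\mathcal B_M$. Each is a rule that maps its own history and the current side information to a distribution over $\Theta$. The master may start a fresh copy, sample a suggestion from it, and decide whether to add the round to that copy's history.

A **curve** is a continuous, nondecreasing, concave function $R_i:[0,T]\to[0,\infty)$. Examples are $ds^\beta$ with $0<\beta\le1$, and constants. Every curve satisfies
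$$R_i(s)\ge \frac{R_i(m)}{m}\min\{s,m\}\qquad(0<m\le T).\tag{1}$$
A run of $\mathcal B_i$ **obeys** $R_i$ if, for every $s$, its regret over its first $s$ rounds is at most $R_i(s)$. Every run obeys $R_i(s)=s$, so useless base algorithms are allowed.

A **profile** is a tuple of curves $R=(R_1,\dots,R_M)$. A **target** is a function $\Phi$ from profiles to $[0,\infty)$ that is monotone: $\Phi(R)\le\Phi(R')$ whenever $R\le R'$ pointwise. The master knows $\Phi$ but not $R$. The ideal described in the introduction is the target $\min_iR_i(T)$.

To make the lower bounds strong, we use an undemanding notion of attainability. Call an environment *noiseless* if it has no side information and uses the same loss function in every round.

**Definition 3.** A target $\Phi$ is *attainable* if, for every decision space and all deterministic base algorithms, some learner has the following property. In every noiseless environment where each $\mathcal B_i$ run alone obeys $R_i$, the learner has $\mathbb E[\mathrm{Reg}]\le\Phi(R)$.

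This learner may read the code of the base algorithms and may play decisions that none of them suggests.

## 3 Criterion and Algorithm

### 3.1 An Obstruction and a Natural Test

For $b>0$, $n\in(0,\infty]^M$ and $\Delta\ge0$, define the **ramp profile**
$$P^{b,n,\Delta}_i(s)=\Big(\frac b{n_i}+\Delta\Big)\min\{s,n_i\},\qquad\text{where } b/\infty=0 .$$

The profile $P^{b,n,0}$ describes a world with a known optimal decision. Algorithms with $n_i=\infty$ play it from the start. Each of the others spends $n_i$ rounds and regret $b$ on a search that finds nothing. In the world described by $P^{b,n,\Delta}$, the same searches end with a decision that is better by $\Delta$.

The two worlds look alike until a search is completed. A master must therefore pay $b$ in the first or $\Delta T$ in the second.

**Definition 4.** A target $\Phi$ *passes the two-point test* if, for all $b\ge1$, $n\in([b,T]\cup\{\infty\})^M$ and $\Delta\in[0,1]$,
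$$\Phi(P^{b,n,0})\ge b\qquad\text{or}\qquad\Phi(P^{b,n,\Delta})\ge\Delta T.\tag{2}$$

**Theorem 5.** *If $\Phi$ is attainable, then $16\Phi$ passes the two-point test.*

The proof is in Appendix A.

### 3.2 Our Algorithm

Our master, DROVER, trains each base algorithm on a small random fraction of the rounds. In the other rounds it follows a distribution $q_t$ that tracks the best suggestions. It measures the cost of training each algorithm relative to $q_t$. When this cost exhausts a budget, the algorithm is *demoted*: it restarts at half its previous training rate.

Each demotion is read as evidence of a ramp below that algorithm's curve. When the target, evaluated at these ramps, permits a larger budget, the master doubles the budget and starts again.

For a confidence parameter $\delta\in(0,1)$, set
$$J=\lceil\log_2T\rceil+2,\qquad L=\ln\frac{9MT^2}{\delta},\qquad p=\frac1{18MJ},$$
$$\sigma=4\sqrt{pTL},\qquad \eta=\sqrt{\frac L{MT}},\qquad p_k=2^{-k}p,\qquad N_k=2p_kT .$$

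---

**Algorithm 1: DROVER$(\Phi)$**

To *reset* means to set, for every $i$, the level $k_i=0$, the counter $Z_i=0$ and $n_i=\infty$, and to start a fresh copy of $\mathcal B_i$.

Set $b=\sigma$, let $q_1$ be uniform on $[M]$, and reset. For $t=1,\dots,T$:

1. While $\Phi(P^{b,n,0})\ge b$, double $b$ and reset.
2. Observe $x_t$ and sample a suggestion $\theta_t^i$ from each current copy.
3. Draw $a_t\in\{0,\dots,M\}$ with $\Pr(a_t=i)=p_{k_i}$ for $i\ge1$ and $\Pr(a_t=0)=\pi_t:=1-\sum_ip_{k_i}$. If $a_t=0$, draw $i_t\sim q_t$. Otherwise let $i_t=a_t$. Play $\theta_t^{i_t}$ and observe $y_t$. If $a_t\ge1$, add this round to the history of copy $a_t$.
4. Let $w_{t,i}=p_{k_i}+\pi_tq_{t,i}$ and $\hat\ell_{t,i}=y_t\mathbf 1\{i_t=i\}/(w_{t,i}+\eta)$. Set
$$q_{t+1,i}=\Big(1-\frac1T\Big)\frac{q_{t,i}e^{-\eta\hat\ell_{t,i}}}{\sum_jq_{t,j}e^{-\eta\hat\ell_{t,j}}}+\frac1{MT}.$$
5. For each $i$, add $z_{t,i}=y_t\big(\mathbf 1\{a_t=i\}-p_{k_i}\mathbf 1\{a_t=0\}/\pi_t\big)$ to $Z_i$. If $Z_i\ge16b$, *demote* $i$: increase $k_i$ by one, set $n_i=N_{k_i}$ and $Z_i=0$, and start a fresh copy of $\mathcal B_i$.

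---

Step 4 is fixed share (Herbster and Warmuth, 1998) with implicit exploration, as in Neu (2015). The base algorithms only ever see ordinary, unweighted feedback. Apart from calls to them and to $\Phi$, a round takes $O(M)$ time.

## 4 Main Results

The main theorem makes no assumption on the environment.

**Theorem 6.** *Let $\Phi$ pass the two-point test. With probability at least $1-\delta$, DROVER$(\Phi)$ satisfies*
$$\mathrm{Reg}\le108\,MJ^2\,\Phi(R)+30\,J^2\sqrt{MTL}\tag{3}$$
*simultaneously for all profiles $R$ such that every copy of each $\mathcal B_i$ obeys $R_i$ on its own history.*

The constants and logarithms in (3) lie outside $\Phi$. This is why the target needs no continuity or homogeneity.

The difficulty in the proof is that, against an adversary, a demotion can be false evidence. An algorithm with no regret may fall far behind $q_t$, because $q_t$ is beating the comparator. The master then infers a ramp that is not there, and may raise its budget far above $\Phi(R)$.

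We show that one of two things happens at each budget. If all the evidence is true, the test (2) guarantees that some base algorithm is still being trained fast enough. If any of it is false, the master has earned enough negative regret to pay for this budget and the next.

The hypothesis on copies follows from the usual high-probability bounds for algorithms run alone.

**Corollary 7.** *Let $\Phi$ pass the two-point test. Consider one of the following classes of environments, where $\mathcal Z$ is any set of pairs $(x,f)$:*

1. *a single i.i.d. environment;*
2. *all oblivious sequences from $\mathcal Z$;*
3. *all adaptive adversaries playing from $\mathcal Z$.*

*Suppose that each $\mathcal B_i$, run alone in any environment of the class, obeys $R_i$ with probability at least $1-\delta/(MT)$. Then (3) holds with probability at least $1-2\delta$ in every environment of the class.*

Taking $\delta=1/T$ gives a bound in expectation. Together with Theorem 5, this proves Theorem 1. If any learner attains $\Phi$ on noiseless problems, then DROVER$(16\Phi)$ has regret $\tilde O(M\Phi+\sqrt{MT})$ against adaptive adversaries. The proofs are in Appendix B.

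The assumptions differ from those of CORRAL. We need no stability under importance weighting, but Corollary 7 uses bounds that hold with high probability at all times.

## 5 Applications

Proofs omitted from this section are in Appendix C.

### 5.1 Inheriting Every Rate from a Quorum

Let $\mathcal Q$ be a nonempty family of nonempty subsets of $[M]$, called *groups*. Define
$$\Phi_{\mathcal Q}(R)=\min_{G\in\mathcal Q}\ \max_{i\in G}R_i(T).$$
This target asks the master to do well whenever all members of some group do well. Singletons give the ideal of Agarwal et al. (2017). The family of all $k$-element sets gives the $k$-th smallest regret.

**Theorem 8.**

1. *If every two groups intersect, then $\Phi_{\mathcal Q}$ passes the two-point test. Hence DROVER has regret $\tilde O(M\Phi_{\mathcal Q}+\sqrt{MT})$.*
2. *If two groups are disjoint and $C(\Phi_{\mathcal Q}+\sqrt T)$ is attainable for some $C\ge1$, then $C\ge T^{1/4}/24$.*
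3. *Fix an odd $M\ge3$, and let $\Phi_{\rm med}$ be the median of $R_1(T),\dots,R_M(T)$. If $C\Phi_{\rm med}+W$ is attainable with $W=o(T^{2/3})$, then $C\ge M/17$ for all large $T$.*

*Proof of part 1.* An algorithm with finite $n_i$ has $P_i^{b,n,0}(T)=b$. So if $\Phi_{\mathcal Q}(P^{b,n,0})<b$, some group $G$ has $n_i=\infty$ for all its members. Every group contains a member of $G$, and that member has $P_i^{b,n,\Delta}(T)=\Delta T$. ∎

Parts 1 and 2 give Theorem 2. Part 3 shows that the factor $M$ in Theorem 6 is necessary.

The groups need not be majorities. For two hyperparameters on a square grid, take the unions of one row and one column. These intersect pairwise and have fewer than $2\sqrt M$ members.

The next corollary compares the master with the *actual* performance of the base algorithms, with no promised bounds. It also removes the dependence on $M$ when the majority has a margin.

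**Corollary 9.**

1. *In an i.i.d. environment, let $r_i$ be the expected maximum, over $0\le s\le T$, of the regret of $\mathcal B_i$ run alone for $s$ rounds. If every two groups intersect, DROVER$(\Phi_{\mathcal Q})$ with $\delta=1/T$ satisfies*
$$\mathbb E[\mathrm{Reg}]=\tilde O\Big(M\min_{G\in\mathcal Q}\sum_{i\in G}r_i+\sqrt{MT}\Big).$$
2. *In any class of Corollary 7, suppose that a fraction $1/2+\gamma$ of the base algorithms obey the constant curve $r$ with probability at least $1-\delta/(mT)$. Here $m$ is the least odd integer above $\ln(1/\delta)/(2\gamma^2)$. A master that knows $\gamma$, but not $r$, has regret $\tilde O(r/\gamma^2+\sqrt T/\gamma)$ with probability at least $1-3\delta$, independently of $M$.*

### 5.2 The Price of Following the Best Algorithm

Suppose instead that we insist on regret about $b$ whenever a single base algorithm is perfect. The test then identifies one guarantee that is optimal at every profile, up to an additive $b$ and the factors in (3). Let
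$$\tau_b(R)=\sup\{s\le T:\min_iR_i(s)\le b\},\qquad 
\Gamma_b(R)=\min\Big\{\max_iR_i(T),\ \frac{bT}{\tau_b(R)},\ T\Big\},$$
with $\sup\emptyset=0$ and $bT/0=\infty$.

**Theorem 10.** *Let $2\le b\le T$. The target $b+\Gamma_b$ passes the two-point test. Conversely, suppose that $\Psi$ is attainable and that $\Psi(R)<b/32$ whenever some $R_i$ is identically zero. Then $\Psi(R)\ge\Gamma_b(R)/32$ at every profile with $\tau_b(R)<T$.*

Take $b=\sqrt T$ and let one base algorithm be useless. If the best curve is $d\sqrt s$ with $1\le d\le T^{1/4}$, then $\Gamma_b=d^2\sqrt T$. If it is $s^{2/3}$ or $s^{3/4}$, then $\Gamma_b$ is $T^{3/4}$ or $T^{5/6}$. These are the known rates from the introduction. Theorem 10 extends them to arbitrary profiles, although specialized masters can have better dependence on $M$.

The theorem also shows why the median needs a different master. At the profile $(s,s^{2/3},s^{2/3})$, the median regret is $T^{2/3}$. Any master that guarantees $\tilde O(\sqrt T)$ from a single perfect algorithm suffers $\tilde\Omega(T^{3/4})$ there. The two guarantees are each attainable, but not together.

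### 5.3 Regret Below $\sqrt T$

The additive term in (3) hides logarithmic regret. With finitely many arms, a stronger intersection property removes it. The condition is the one in Nakamura's (1979) theorem on voting over $K$ alternatives.

**Theorem 11.** *Consider stochastic bandits with $K\ge2$ arms, and let $\bar R_i$ be the expected regret of $\mathcal B_i$ run alone on the given instance.*

1. *If every $K$ groups of $\mathcal Q$, repetitions allowed, have a common member, then some master has $\mathbb E[\mathrm{Reg}]\le\min_{G\in\mathcal Q}\sum_{i\in G}\bar R_i$ on every instance.*
2. *Otherwise, there are base algorithms for which every learner has $\mathbb E[\mathrm{Reg}]\ge\sqrt T/(6K^2)$ on some instance where that minimum is zero.*

Suppose that up to $h$ base algorithms may be faulty. Rates from $\sqrt T$ upward can be inherited exactly when $M>2h$. On $K$ stochastic arms, all rates can be inherited exactly when $M>Kh$.

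## 6 Conclusion and Open Problems

We characterized the monotone guarantees that a master can give in terms of its base algorithms' regret curves. One obstruction accounts for all limits above $\sqrt T$, and an adversary adds no further ones. The goal of inheriting every rate without tuning, which fails for the best algorithm, holds exactly for intersecting families.

Two questions remain. First, the characterization is worst-case over decision spaces. Structure permits more, as Theorem 11 shows, and we do not know the corresponding criterion for a fixed class such as linear losses. Second, monotone targets cannot express guarantees that improve when a bad algorithm is *clearly* bad. A criterion for such gap-dependent guarantees would have to use lower bounds on the curves as well.

## Appendix A. Proof of Theorem 5

We first describe a construction that is also used in Appendix C.

**Chain environments.** Let $\Theta=[0,1]$. Fix $\Delta\in[0,1]$ and $S\subseteq[M]$. For each $i\in S$, fix an integer length $m_i\ge1$ and a cost $c_i\in(0,1]$.

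Chain $i$ consists of the known point $v_{i,1}=i/(M+1)$ and the points $v_{i,2},\dots,v_{i,m_i}$. These later points, and one more point $u$, are drawn independently and uniformly from $[0,1]$. Almost surely all the points are distinct and nonzero.

In the *null environment*, put $v_{i,m_i+1}=0$ and define
$$f(0)=\frac\Delta2,\qquad f(v_{i,j})=\frac\Delta2+\frac{c_i(1+v_{i,j+1})}4\quad(1\le j\le m_i),$$
with $f=1$ elsewhere. The comparator is $0$.

For $A\subseteq S$, the environment $\mathcal E_A$ is defined in the same way, except that $f(u)=0$ and $v_{i,m_i+1}=u$ for $i\in A$. Its comparator is $u$.

The loss at a chain point reveals the next point. For $i\in S$, algorithm $\mathcal B_i$ follows chain $i$ and then plays $v_{i,m_i+1}$ forever. For $i\notin S$, it always plays $0$. These algorithms do not depend on the random points or on $A$.

Say that a learner *finishes* chain $i$ if it plays $v_{i,m_i}$. An unrevealed point is uniform given the learner's observations, so it is guessed with probability zero. Hence the following hold almost surely.

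- **(A1)** In the null environment, finishing chain $i$ requires playing all its points. This costs regret at least $m_ic_i/4$, and no decision has negative regret.
- **(A2)** With the same random points and learner coins, the runs in the null environment and in $\mathcal E_A$ agree until a chain in $A$ is finished. If none is finished, the learner never plays $u$ and has regret at least $\Delta T/2$ in $\mathcal E_A$.

**Proof of Theorem 5.** Given $(b,n,\Delta)$, take $S=A=\{i:n_i<\infty\}$, $m_i=\lfloor n_i\rfloor$ and $c_i=b/n_i$. The base algorithms obey $P^{b,n,0}$ in the null environment and $P^{b,n,\Delta}$ in $\mathcal E_A$. A learner attaining $\Phi$ satisfies its bound for almost every draw of the points, and hence on average.

Suppose it finishes some chain with probability at least $1/2$ in the null environment. Since $m_i\ge n_i/2$, (A1) gives $\Phi(P^{b,n,0})\ge b/16$. Otherwise (A2) gives $\Phi(P^{b,n,\Delta})\ge\Delta T/4$. ∎

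## Appendix B. Proofs of Main Results

If $pT<16L$, then $T<288MJL$. In that case $\mathrm{Reg}\le T\le17\sqrt{MJTL}$, and (3) holds. We therefore assume $pT\ge16L$, which implies $1\le\sigma\le pT$ and $ML\le T$.

Write
$$\ell_{t,i}=f_t(\theta_t^i,x_t),\qquad \ell_t^*=f_t(\theta^*,x_t),\qquad\bar\ell_t=\langle q_t,\ell_t\rangle,\qquad A_{t,i}=\mathbf 1\{a_t=i\}.$$
Let $p_{t,i}$ be the training probability of algorithm $i$ in round $t$. Let $\mathbb E_t$ condition on the past, on $(x_t,f_t)$ and on the current suggestions. Then
$$\mathbb E_tz_{t,i}=p_{t,i}(\ell_{t,i}-\bar\ell_t),\qquad \mathbb E_ty_t=\bar\ell_t+\sum_ip_{t,i}(\ell_{t,i}-\bar\ell_t).\tag{4}$$

### B.1 Concentration

Let $D=8\sqrt{MTL}$.

**Lemma 12.** *With probability at least $1-\delta$, the following hold for all $i$ and all intervals $I\subseteq[T]$:*

- (a) $\big|\sum_{t\in I}(A_{t,i}-p_{t,i})\big|\le\sigma$;
- (b) $\big|\sum_{t\in I}(A_{t,i}-p_{t,i})(\ell_{t,i}-\ell^*_t)\big|\le\sigma$;
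- (c) $\big|\sum_{t\in I}(z_{t,i}-\mathbb E_tz_{t,i})\big|\le\sigma$;
- (d) $\sum_{t\in I}(\bar\ell_t-\ell_{t,i})\le D$;
- (e) $\sum_{t\le T}(y_t-\mathbb E_ty_t)\le\sqrt{TL}$.

*Proof.* We use Freedman's (1975) inequality in the following form. A martingale with increments bounded by $c$ and total conditional variance at most $V$ exceeds $\sqrt{2VL}+2cL/3$ with probability at most $e^{-L}$. Since $\pi_t\ge1/2$, the sums in (a)–(c) satisfy this with $c=2$ and $V=2pT$. The resulting bound is $2\sqrt{pTL}+4L/3\le\sigma$. Part (e) is the Azuma–Hoeffding inequality.

For (d), the update and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$\ln\frac{q_{t+1,i}}{q_{t,i}}\ge\ln\Big(1-\frac1T\Big)+\eta\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_{t,i}\big)-\frac{\eta^2}2\sum_jq_{t,j}\hat\ell_{t,j}^2 .$$
We have $q_{t,i}\ge1/(MT)$ and $\ln(MT)+2\le L$. Also $q_{t,j}\hat\ell_{t,j}\le2$, because $w_{t,j}\ge q_{t,j}/2$. Summing over $I$ yields
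$$\sum_{t\in I}\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_{t,i}\big)\le\frac L\eta+\eta\sum_j\sum_{t\in I}\hat\ell_{t,j}.\tag{5}$$

The inequality $x/(1+x)\le\ln(1+x)$ gives $e^{\eta\hat\ell_{t,j}}\le1+\eta\ell_{t,j}\mathbf 1\{i_t=j\}/w_{t,j}$. Hence $\mathbb E_te^{\eta(\hat\ell_{t,j}-\ell_{t,j})}\le1$. By Markov's inequality, except with probability $e^{-L}$,
$$\sum_{t\in I}\hat\ell_{t,j}\le\sum_{t\in I}\ell_{t,j}+\frac L\eta.\tag{6}$$

Finally, $\langle q_t,\hat\ell_t\rangle\in[0,2]$, and
$$\bar\ell_t-\mathbb E_t\langle q_t,\hat\ell_t\rangle=\sum_j\frac{\eta\, q_{t,j}\ell_{t,j}}{w_{t,j}+\eta}\le2\eta M.$$
So, except with probability $e^{-L}$,
$$\sum_{t\in I}\bar\ell_t\le\sum_{t\in I}\langle q_t,\hat\ell_t\rangle+2\eta MT+\sqrt{2TL}.\tag{7}$$

Combining (5)–(7) bounds the sum in (d) by $2L/\eta+3\eta MT+ML+\sqrt{2TL}\le D$. We have excluded at most $9MT^2$ events, each of probability at most $e^{-L}$. ∎

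The rest of the proof of Theorem 6 is deterministic on this event, which does not depend on $R$. Fix any profile $R$ obeyed by the copies, and put $\varphi=\Phi(R)$. We may assume $\varphi<T$, since otherwise (3) is trivial.

### B.2 Stages

A *phase* consists of the rounds with a given budget $b$. It is *completed* if that budget is later doubled. A *stage* of algorithm $i$ is the lifetime of one of its copies. For each $i$, the stages partition each phase and have levels $0,1,2,\dots$ in order. Phases and stages may be empty. Note that $b\ge\sigma$ always.

For an interval $I$, let
$$X(I)=\sum_{t\in I}(\bar\ell_t-\ell_t^*).$$

**Lemma 13.** *In a phase with budget $b$:*

1. *Every level $k\ge1$ that is reached has $15b\le N_k\le T$. In particular, each algorithm has at most $J$ stages.*
2. *If $I$ is an initial segment of a level-$k$ stage of $i$, then $X(I)\le(R_i(N_k)+\sigma)/p_k+D$.*
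3. *If $I$ is a whole level-$k$ stage of $i$ that ends in a demotion, then $X(I)\le(R_i(N_k)-14b)/p_k$.*
4. *The sum of $\sum_ip_{t,i}(\ell_{t,i}-\bar\ell_t)$ over the phase is at most $b/p$.*

*Proof.* By Lemma 12(a), a level-$k$ copy is trained at most $p_kT+\sigma$ times. Since $z_{t,i}\le A_{t,i}$, a demotion requires at least $16b$ training rounds. So a demotion from level $k$ implies $N_{k+1}=p_kT\ge15b$. As $N_k\le2^{-k}T$, part 1 follows.

It also follows that $p_kT\ge\sigma$ at every level reached. A level-$k$ copy is therefore trained at most $N_k$ times. It obeys $R_i$, so Lemma 12(b) gives
$$p_k\sum_{t\in I}(\ell_{t,i}-\ell_t^*)\le R_i(N_k)+\sigma.\tag{8}$$
Together with Lemma 12(d), this proves part 2.

If the stage ends in a demotion, then (4) and Lemma 12(c) give $p_k\sum_{t\in I}(\ell_{t,i}-\bar\ell_t)\ge16b-\sigma$. Subtracting this from (8) proves part 3.

A counter never exceeds $16b+1$. By Lemma 12(c), each stage thus contributes at most $16b+1+\sigma\le18b$ to the sum in part 4. There are at most $MJ$ stages, and $18MJ=1/p$. ∎

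### B.3 Phases

Call a demotion of $i$ from level $k$ to level $k+1$ **justified** if $R_i(N_{k+1})\ge2b$. Put
$$H=\frac{2\varphi+\sigma}p+JD .$$
The next lemma is the only place where the two-point test is used.

**Lemma 14.** *Let $I$ run from the start of a phase to a round $t$ of that phase. If all demotions made in the phase before round $t$ are justified, then $X(I)\le H$.*

*Proof.* Let $b$, $n$ and $k_i$ be the values in force after Step 1 of round $t$. Then $\Phi(P^{b,n,0})<b$. By Lemma 13(1), each finite $n_i$ lies in $[b,T]$. Define
$$m_i=\min\{n_i,T\},\qquad\Delta=\min\Big\{1,\ \min_i\frac{R_i(m_i)}{2m_i}\Big\}.$$

For every $i$ we have $b/n_i\le R_i(m_i)/(2m_i)$. This is trivial if $n_i=\infty$, and otherwise it says that the last demotion of $i$ was justified. Therefore $b/n_i+\Delta\le R_i(m_i)/m_i$, and (1) gives $P^{b,n,\Delta}\le R$. By (2) and monotonicity,
$$\Delta T\le\Phi(P^{b,n,\Delta})\le\varphi<T.$$
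So $\Delta<1$, and some $i$ satisfies $R_i(m_i)/m_i\le2\varphi/T$. We split $I$ along the stages of this $i$.

If $k_i=0$, there is one stage, and $R_i(N_0)\le R_i(T)\le2\varphi$. Lemma 13(2) gives $X(I)\le(2\varphi+\sigma)/p+D\le H$.

If $k_i\ge1$, then $m_i=N_{k_i}$ and $R_i(m_i)\ge2b\ge2\sigma$. For every $k\le k_i$, we have $N_k\ge m_i$, so concavity gives
$$\frac{R_i(N_k)+\sigma}{p_k}=2T\,\frac{R_i(N_k)+\sigma}{N_k}\le2T\,\frac{R_i(m_i)+\sigma}{m_i}\le3T\,\frac{R_i(m_i)}{m_i}\le6\varphi .$$
Hence $X(I)\le J(6\varphi+D)\le H$. ∎

**Lemma 15.** *If a phase $I$ with budget $b$ contains an unjustified demotion, then $X(I)\le H+D-4b/p$.*

*Proof.* Take the earliest unjustified demotion, say of algorithm $i$ from level $k$. By Lemma 14, the part of the phase before that stage began contributes at most $H$.

We have $R_i(N_{k+1})<2b$, and hence $R_i(N_k)<4b$ by concavity. Let $j\ge k$ be the last level from which $i$ is demoted in this phase. By Lemma 13(3), each stage of $i$ at a level $k'\in\{k,\dots,j\}$ contributes at most $-10b/p_{k'}$. Together these stages contribute at most $-10b/p_j$.

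The rest of the phase is the level-$(j+1)$ stage of $i$. By Lemma 13(2), it contributes at most
$$\frac{2b+\sigma}{p_{j+1}}+D\le\frac{6b}{p_j}+D.$$
The total is at most $H+D-4b/p_j$, and $p_j\le p$. ∎

**Proof of Theorem 6.** Define the *cost* of a phase as the sum of $\mathbb E_ty_t-\ell_t^*$ over its rounds. By (4) and Lemma 13(4), a phase $I$ costs at most $X(I)+b/p$. By Lemmas 14 and 15, every phase therefore costs at most $H+D+b/p$.

We claim that a completed phase has $b\le T$ and costs at most
$$H+D+\frac{4\varphi}p-\frac{3b}p.\tag{9}$$
If the phase contains an unjustified demotion, this follows from Lemmas 13(1) and 15. Otherwise, (1) shows that the ramp profile that triggered the doubling satisfies $P^{b,n,0}\le R$. Then $b\le\Phi(P^{b,n,0})\le\varphi<T$, so $b/p\le4\varphi/p-3b/p$, and the claim follows again.

Since the initial budget is at least $1$, there are at most $J$ phases. If the last phase is also the first, its term $b/p$ equals $\sigma/p$. Otherwise its budget is twice the preceding one, and its term $b/p$ is cancelled by the negative term in (9) for the preceding phase. Adding Lemma 12(e), we obtain
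$$\begin{aligned}\mathrm{Reg}&\le J\Big(H+D+\frac{4\varphi}p\Big)+\frac\sigma p+\sqrt{TL}\\&=\frac{6J\varphi}p+(J+1)\frac\sigma p+J(J+1)D+\sqrt{TL}.\end{aligned}$$
Now $6J/p=108MJ^2$ and $\sigma/p\le17\sqrt{MJTL}$. Since $J\ge3$, the last three terms sum to at most $30J^2\sqrt{MTL}$. ∎

**Proof of Corollary 7.** Condition on the past at the start of a nonempty stage. During the stage, the copy is trained with a fixed probability in each round, independently of the current pair $(x_t,f_t)$ and of the suggestions. We check that its history is a prefix of a run of $\mathcal B_i$ alone in an environment of the class, or in a mixture of such environments.

1. In an i.i.d. environment, the selected pairs are i.i.d. with the original law.
2. For an oblivious sequence, continue the selection coins independently after the stage ends, and pad the selected subsequence to length $T$. The resulting sequence is independent of the copy's own randomness.
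3. For an adaptive adversary, a new adversary simulates the environment, the master and the other copies. It first tosses the selection coin. On unselected rounds it samples the copy's suggestion itself, using the copy's rule and history. On selected rounds it presents $(x_t,f_t)$ to the copy. It continues arbitrarily once the stage ends.

So each copy violates its curve with probability at most $\delta/(MT)$. There are at most $MT$ nonempty stages. A union bound and Theorem 6 finish the proof. ∎

## Appendix C. Omitted Details for Section 5

### C.1 Quorums

**Proof of Theorem 8(2).** Let $G$ and $G'$ be disjoint groups, and put $b=17C\sqrt T$. If $b>T$, then $C>\sqrt T/17$ and we are done.

Otherwise, set $n_i=\infty$ on $G$, $n_i=b$ elsewhere, and $\Delta=1$. By Theorem 5, the target $16C(\Phi_{\mathcal Q}+\sqrt T)$ passes the test. Its value at $P^{b,n,0}$ is $16C\sqrt T<b$. Every member of $G'$ has $P_i^{b,n,1}(T)=2b$. Hence
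$$T\le16C(2b+\sqrt T)\le560\,C^2\sqrt T,$$
which gives $C\ge T^{1/4}/24$. ∎

**Proof of Theorem 8(3).** Write $M=2h+1$ and $r=\lceil T^{2/3}\rceil$, and suppose that $C<M/17$. Use the chain environments with $\Delta=c_i=1$. Take $h+1$ short chains of length $r$ and $h$ long chains of length $Mr$.

In the null environment the median regret is at most $r/2$. For large $T$, the learner's expected regret there is at most $Cr/2+W\le Mr/32$. By (A1), it finishes a long chain with probability at most $1/8$. Also by (A1), the expected number of short chains that it finishes is at most $M/8$. So some short chain $j$ is finished with probability at most $1/4$.

Let $A$ consist of $j$ and the long chains. By (A2), the learner's expected regret in $\mathcal E_A$ is at least $T/4$. But the $h+1$ algorithms in $A$ have regret at most $Mr$ there. The guarantee is therefore at most $CMr+W=o(T)$, a contradiction. ∎

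**Proof of Corollary 9.** For part 1, assume $pT\ge16L$, as the other case is trivial. Let $R_i$ be the random constant curve equal to the largest regret of any prefix, including the empty one, of any copy of $\mathcal B_i$. Theorem 6 applies to this profile, because it holds for all obeyed profiles at once.

Since $\Phi_{\mathcal Q}$ vanishes at the zero profile, every completed phase contains a demotion. On the event of Lemma 12, Lemma 13(1) then shows that there are at most $J$ phases and at most $J^2$ copies of each algorithm. Each copy's history is a prefix of a run alone, so its largest prefix regret has expectation at most $r_i$.

Bounding maxima by sums, the expectation of $\Phi_{\mathcal Q}(R)$ on this event is at most $J^2\sum_{i\in G}r_i$ for every group $G$. The complementary event adds at most $\delta T=1$ to the expected regret.

For part 2, sample $m$ base algorithms uniformly with replacement. By Hoeffding's inequality, a majority of them are good with probability at least $1-\delta$. Run DROVER$(\Phi_{\rm med})$ on the sample and apply Corollary 7, with the curve $r$ for the good algorithms and the curve $s$ for the others. ∎

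### C.2 The Best Algorithm

**Proof of Theorem 10.** The function $b+\Gamma_b$ is monotone. Consider a triple $(b',n,\Delta)$ from the test with $b+\Gamma_b(P^{b',n,0})<b'$. Then $b'>b$.

If all $n_i$ were finite, we would have $\tau_b(P^{b',n,0})\le bT/b'$ and hence $\Gamma_b(P^{b',n,0})=b'$, a contradiction. So some $n_j=\infty$, and $P_j^{b',n,\Delta}(T)=\Delta T$.

Moreover, $P_i^{b',n,\Delta}(s)\ge\min\{\Delta s,b'\}$ for every $i$. Since $b'>b$, this gives $\Delta\,\tau_b(P^{b',n,\Delta})\le b$. Thus $\Gamma_b(P^{b',n,\Delta})\ge\Delta T$, and the test is passed.

For the converse, let $\tau=\tau_b(R)<T$, and let $j$ maximize $R_j(T)$. Set
$$n_j=\infty,\qquad n_i=\max\{\tau,b/2\}\ \ (i\ne j),\qquad\Delta=\frac{\Gamma_b(R)}{2T}.$$
For $i\ne j$, continuity gives $R_i(n_i)\ge b$, while $b/2+\Delta n_i\le b$. Also $\Delta T\le R_j(T)$. By (1), $P^{b/2,n,\Delta}\le R$.

The $j$-th curve of $P^{b/2,n,0}$ is zero, so $16\Psi(P^{b/2,n,0})<b/2$. Theorem 5 and monotonicity give $16\Psi(R)\ge\Delta T=\Gamma_b(R)/2$. ∎

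### C.3 Finitely Many Arms

**Proof of Theorem 11.** For part 1, run one copy of each algorithm, and keep its suggestion pending until it receives feedback. Let $V_a$ be the set of algorithms whose pending suggestion is arm $a$.

Some $V_a$ meets every group. Otherwise, choose for each $a$ a group $G_a$ disjoint from $V_a$. A common member of $G_1,\dots,G_K$ would belong to no $V_a$, which is impossible.

The master plays such an arm $a$ and gives the observed loss to every algorithm in $V_a$. Each algorithm receives fresh samples of exactly the arms it requests. Its history is therefore a prefix, of length at most $T$, of a run alone.

Fix a group $G$. In every round, some member of $G$ requests the arm that is played, so the gap of that arm can be charged to that member. Gaps are nonnegative, so the expected total charge to $i$ is at most $\bar R_i$. This proves part 1.

For part 2, let $G_1,\dots,G_K$ have no common member. Let $\mathcal B_i$ always play an arm $a(i)$ with $i\notin G_{a(i)}$. In instance $0$, all losses are Bernoulli with mean $1/2$. In instance $a$, arm $a$ has mean $1/2+\varepsilon$ instead, where $\varepsilon=1/(3K\sqrt T)$. Every member of $G_a$ has zero regret in instance $a$.

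For any learner, some arm $a$ is played at least $T/K$ times in expectation in instance $0$. The divergence between the runs in instances $0$ and $a$ is at most $4T\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt{2T}\le1/(2K)$. So arm $a$ is played at least $T/(2K)$ times in expectation in instance $a$. The expected regret there is at least $\varepsilon T/(2K)=\sqrt T/(6K^2)$. ∎
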